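\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\begin{document}

\title{Asymmetric Spectrum Oligopoly with Random Demand:\\ Equilibrium Profits Are Unique with Two Classes of Primaries, but Need Not Be with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study price competition among primaries that each sell one channel to a possibly random number of secondaries. Channel states are private, independent and finite in number. Every channel may be unavailable, and penalties satisfy the single crossing condition of Ghosh and Sarkar. If the primaries form at most two classes of identical members, we prove that all Nash equilibria (NEs) yield the same profits, for all class sizes and all demand distributions. The NE itself is then unique if demand is deterministic or log-concave, or if one class has a single member. The bound of two classes is sharp. We construct a market with five primaries in three classes, additive penalties and a demand that is not log-concave, which has two NEs with different profits. The multiplicity survives small perturbations. Consequently, a pay-as-bid auction with random supply can have several equilibria even when bidders are risk neutral, want one unit each and have independent private values.
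\end{abstract}

\section{Introduction}
License holders (primaries) that lease idle spectrum to unlicensed users (secondaries) are seldom alike. A national carrier and a regional operator differ in how often their channels are free and in how good those channels are. When it sets a price, neither knows the state of its rivals' channels or the number of secondaries that will arrive. A game model predicts the profits in such a market only if its equilibria agree on them. We ask how much asymmetry the market can have before they disagree.

Ghosh and Sarkar \cite{gs} introduced this game, computed its unique symmetric NE for identical primaries, and posed the asymmetric case as an open problem. They later ruled out asymmetric NEs among identical primaries \cite{gs1}. Kasbekar and Sarkar \cite{ks} proved uniqueness for unequal availability probabilities when there is one quality level. Lotfi and Sarkar \cite{ls} found multiple NEs in a duopoly, but their sellers hold several units. The game is also a pay-as-bid auction. Uniqueness is known for one object and asymmetric bidders under various hypotheses \cite{mr,lebrun,swz}, and for rank-based auctions with identically distributed bidders \cite{ch}. With several objects and unit demands, Anderson and Holmberg \cite{ah} compare symmetric equilibria under uncertain supply, and Hartline, Shah and vonAllmen \cite{hsv} prove continuity and monotonicity of equilibria. We know of no earlier uniqueness theorem for two unequal groups with several private costs and an arbitrary number of objects. Nor do we know of an earlier pay-as-bid auction with risk-neutral unit-demand bidders, independent private values and a reserve that binds for every bidder, in which equilibrium profits are not unique.

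We allow the primaries to differ in their state distributions, costs and penalty functions (Section~\ref{sec:model}). We show that an NE exists and that identical primaries use identical strategies in it. With at most two classes of primaries, profits are unique for every demand distribution. Strategies are also unique for log-concave demand, which includes every fixed number of secondaries (Section~\ref{sec:two}). We then show that a third class, consisting of one primary, can destroy the uniqueness of profits under a suitable random demand (Section~\ref{sec:three}). The example uses the simplest penalty, price minus quality, and gives each primary only two quality levels.

\textit{The Appendix contains the proofs.}

\section{System Model}\label{sec:model}
There are $l\ge2$ primaries, each with one channel. The channel of primary $i$ is in state $j\in\{1,\dots,n\}$ with probability $q_{ij}$ and is otherwise unavailable. We assume $0<\sum_jq_{ij}<1$ and ignore states of probability zero. The number of secondaries is $M$, with $\gamma_k=\Pr(M=k)$ and $\bar r=\Pr(M\ge1)>0$. The states and $M$ are independent. Their distributions are common knowledge, and each primary observes only its own state.

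A price $p$ in state $j$ gives a secondary the penalty $g_{ij}(p)$, where $g_{ij}$ is increasing with inverse $f_{ij}$. Among the channels with penalty at most $v$, the $M$ with the lowest penalties are sold, or all of them if there are fewer. Ties are broken uniformly. A sale costs primary $i$ the amount $c_i$. We regard the penalty $t$ as the primary's choice, so a sale earns
\[\pi_{ij}(t)=f_{ij}(t)-c_i .\]
Each $\pi_{ij}$ is continuous, strictly increasing and zero at some point below $v$. As in \cite{gs}, we assume for $j<k$ that
\begin{equation}\label{sc}
\pi_{ij}<\pi_{ik},\qquad \pi_{ij}/\pi_{ik}\ \text{is strictly increasing where }\pi_{ij}>0 .
\end{equation}

\begin{defn}
A strategy of primary $i$ specifies a distribution $\psi_{ij}$ of penalties for each state $j$. A profile is an \emph{NE} if each $\psi_{ij}$ maximizes the expected profit of $i$ in state $j$. We denote this maximum by $u_{ij}$.
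\end{defn}
\begin{defn}
A \emph{class} is a set of primaries with the same $q_{ij}$ and $\pi_{ij}$. Penalties are \emph{additive} if $g_{ij}(p)=p-h_j$ and $c_i=c$, with $h_1<\dots<h_n$. Demand is \emph{log-concave} if $(\gamma_k)_{k\ge1}$ has no internal zeros and $\gamma_{k+1}^2\ge\gamma_k\gamma_{k+2}$ for $k\geq1$.
\end{defn}
Additive penalties satisfy \eqref{sc}. They give $\pi_{ij}(t)=t-(c-h_j)$, and we call $c-h_j$ the \emph{effective cost} of state $j$.

Let $x_i(t)$ be the probability that the channel of $i$ is available and quoted at a penalty of at most $t$. For a vector $x$, take independent Bernoulli variables with means $x_1,\dots,x_l$. Let $N_{-i}$ and $N_{-ik}$ be their sums with the indicated terms omitted, and put
\[R_i(x)=\Pr(M>N_{-i}),\qquad A_{ik}(x)=\Pr(M=N_{-ik}+1),\qquad r_i(t)=R_i(x(t)).\]
In the absence of ties, $r_i(t)$ is the probability that $i$ sells at penalty $t\le v$. Conditioning on one Bernoulli variable gives, for $i\ne k$,
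\begin{equation}\label{id}
\partial R_i/\partial x_k=-A_{ik},\qquad R_i-R_k=(x_i-x_k)A_{ik}.
\end{equation}
Let $m=\min\{k\ge1:\gamma_k>0\}$. If $m\ge l$, the unique NE is to quote $v$ always. We therefore assume $m<l$.

\section{An NE: Structure, Uniqueness and Existence}\label{sec:two}
We first give properties of every NE. We use them to compare two NEs of a market with two classes, and then establish existence.

\subsection{Structure of an NE}\label{sec:structure}
\begin{thm}\label{t:structure}
In every NE, each primary quotes weakly lower penalties in better states. Moreover, there is $L<v$ with the following properties.
\begin{enumerate}
\item Nobody quotes below $L$. Each $r_i$ is continuous below $v$, and $r_i(L)=\bar r$.
\item Fewer than $m$ primaries have an atom at $L$, and for every $t>L$ more than $m$ have $x_i(t)>0$. There is no atom in $(L,v)$, and at most one primary has an atom at $v$.
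\item In every open subinterval of $(L,v)$, at least two primaries quote with positive probability.
\end{enumerate}
\end{thm}
\begin{thm}\label{t:sym}
In every NE, the members of a class use the same strategy.
\end{thm}

\subsection{Uniqueness with Two Classes}\label{sec:unique}
\begin{thm}\label{t:two}
Suppose that the primaries can be divided into two classes, of any sizes.
\begin{enumerate}
\item For every distribution of $M$, the profits $u_{ij}$ are the same in all NEs.
\item If demand is log-concave, or if one class has a single member, there is at most one NE.
\end{enumerate}
\end{thm}
\textit{Remark}: Deterministic, binomial, Poisson and geometric demands are log-concave. Identical primaries are also covered, since one of them may be treated as a class of its own.

\subsection{Existence of an NE}\label{sec:exist}
\begin{thm}\label{t:exist}
An NE exists for any number of classes.
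\end{thm}
This is an application of a theorem of Simon and Zame \cite{sz}, along the lines of \cite{js}.

\section{Multiple NEs with Three Classes}\label{sec:three}
\begin{thm}\label{t:three}
There is a market with two NEs such that every primary earns a strictly higher expected profit, averaged over its states, in one than in the other. In this market:
\begin{enumerate}
\item there are five primaries, in classes of sizes $2$, $2$ and $1$;
\item penalties are additive, $n=4$, and each primary has two available states of positive probability;
\item $M$ has support $\{1,\dots,5\}$.
\end{enumerate}
The conclusion persists under all sufficiently small changes of $v$, of $h_1,\dots,h_4$, of $\gamma_1,\dots,\gamma_5$, and of the nonzero state probabilities of the three classes.
\end{thm}

The probabilities $\gamma_1,\dots,\gamma_5$ in the example are nearly proportional to $(2.1,\,1,\,1,\,12,\,1/11)$. The proof builds candidate equilibria upward from their lowest penalty. A candidate is an NE when its highest penalty equals $v$. Uniqueness proofs for one object \cite{lebrun,swz} rest on a monotone dependence of the candidate on its starting point. Here the highest penalty first falls and then rises with the starting point, so it equals $v$ twice.

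\textit{Remark}: Read $-t$ as a bid, the negative of the effective cost as a value, and $-v$ as a reserve price. An unavailable channel is then a bidder whose value is below the reserve. With additive penalties, the game becomes the generalized first-price auction in which position $k$ has weight $\Pr(M\ge k)$. Theorem~\ref{t:three} shows that the uniqueness known for identically distributed bidders in this auction \cite{ch} fails for asymmetric ones, even under risk neutrality and independent private values.

\section{Discussion and Future Work}
Two is the largest number of classes for which equilibrium profits are unique under every demand distribution, whether or not penalties are required to be additive. The demand in Theorem~\ref{t:three} is not log-concave. We do not settle whether additive penalties and log-concave demand, or even deterministic demand, force uniqueness for three or more classes. Our two NEs are close to each other, and it would be useful to know how far apart equilibrium profits can be.

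\section{Appendix}
Quoting $v$ earns a positive profit, because all rivals may be unavailable. Hence every $u_{ij}$ is positive.

\subsection{Proofs of Section~\ref{sec:structure}}
\textit{Proof of Theorem~\ref{t:structure}}: Suppose that $t<t'$ are best responses in states $j<k$, respectively. Multiplying the two optimality inequalities gives $\pi_{ij}(t)/\pi_{ik}(t)\ge\pi_{ij}(t')/\pi_{ik}(t')$, contrary to \eqref{sc}. This proves the first assertion.

We use the following undercutting fact.
\begin{itemize}
\item[($*$)] If $r_i$ jumps at $t\le v$, then $i$ does not quote in $[t,t+\epsilon)$ for some $\epsilon>0$.
\end{itemize}
Indeed, on $[t,\infty)$ the sale probability is bounded by a number smaller than $r_i(t-)$, whereas quotes just below $t$ sell with probability at least $r_i(t-)$.

Let $L$ be the infimum of the $t$ at which at least $m$ primaries have $x_i(t)>0$. Every penalty below $L$ sells with probability $\bar r$, so none is optimal. Suppose that exactly $m$ primaries have $x_i(t)>0$ at some $t\in(L,v)$. Each of them sells with probability $\bar r$ at every penalty up to $t$, so none quotes below $t$. This contradicts the definition of $L$. Thus more than $m$ have $x_i(t)>0$.

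If more than $m$ primaries had atoms at $L$, their own $r_i$ would jump there, contrary to ($*$). In particular $L<v$. If exactly $m$ had atoms at $L$, all the others would face a jump and would not quote just above $L$, which we have excluded. Hence fewer than $m$ have atoms at $L$, and $r_i(L)=\bar r$.

Since all $x_i<1$, it follows that
\begin{equation}\label{pos}
A_{ik}(x(t))>0\qquad\text{for all }t>L\text{ and }i\neq k.
\end{equation}
An atom of $i$ at $t\in(L,v]$ therefore makes every other $r_k$ jump, and by ($*$) nobody else quotes in $[t,t+\epsilon)$. If $t<v$, primary $i$ gains by raising its quote. This proves 1) and 2).

Finally, suppose that nobody other than $i$ quotes in $(a,b)\subset(L,v)$. Then $r_i$ is constant there, so $i$ does not quote there either. Take $a\ge L$ minimal. The case $a=L$ contradicts 2). If $a>L$, then $a$ lies in the support of some strategy and is a best response by continuity. But a higher penalty in $(a,b)$ sells equally often, a contradiction.\qed

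\smallskip
\textit{A convention.} In the rest of this subsection and in the next, we spread an atom at $v$ uniformly over $[v,v+1]$, better states first. We set $\pi_{ij}(t)=\pi_{ij}(v)$ and $r_i(t)=R_i(x(t))$ on that interval. The holder of the atom has constant $r_i$ there, and the other $r_k$ decrease. Thus every $r_i$ is continuous, and every $x_i$ is continuous except possibly at $L$. Moreover $u_{ij}=\max\pi_{ij}r_i$, and the maximum is attained at every point of the support of $\psi_{ij}$.

Consider two members of one class, taken from the same NE or from two NEs. Write $(x,r,\psi_j,u_j,L)$ for the data of the first and $(\tilde x,\tilde r,\tilde\psi_j,\tilde u_j,\tilde L)$ for the second, with $\tilde L\le L$. Put
\[\Delta(t)=\log\frac{r(t)}{\tilde r(t)},\qquad e_j=\log\frac{u_j}{\tilde u_j}.\]
Optimality gives
\begin{equation}\label{opt}
e_j\le\Delta\ \text{ on }\operatorname{supp}\psi_j,\qquad e_j\ge\Delta\ \text{ on }\operatorname{supp}\tilde\psi_j .
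\end{equation}
A \emph{positive excursion} is a maximal interval $I$ on which $\tilde x>x$. Denote its endpoints by $\alpha<\beta$. Its \emph{states} are the $j$ with $\tilde\psi_j(I)>0$. In both strategies, the states occupy the same consecutive blocks of quantiles, best state first. Hence the states of $I$ include every $j$ with $\psi_j(I)>0$. The next lemma is a revealed preference argument in the spirit of \cite{mr,ch}.

\begin{lem}\label{l:exc}
Every state $j$ of a positive excursion satisfies $\Delta(\alpha)\le e_j\le\Delta(\beta)$.
\end{lem}
\begin{proof}
The best state of $I$ has $\alpha$ in its support under $\tilde\psi$. The worst has $\beta$ in its support under $\psi$, because $x$ first reaches the level $\tilde x(\beta-)$ at $\beta$. By \eqref{opt}, it suffices to prove $e_j\ge e_k$ for consecutive states $j<k$ of $I$.

Let $\tilde t=\min\operatorname{supp}\tilde\psi_j$ and $t=\max\operatorname{supp}\psi_k$. If $\tilde t>\alpha$, then $x<\tilde x$ on $(\alpha,\tilde t)$ gives $t\ge\tilde t$. If $\tilde t=\alpha$, then $\tilde\psi_k$ has an atom at $\alpha$, so $\tilde t=\tilde L\le L\le t$. Optimality gives
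\[u_j\ge u_k\,\pi_j(t)/\pi_k(t),\qquad \tilde u_j\le\tilde u_k\,\pi_j(\tilde t)/\pi_k(\tilde t).\]
Now \eqref{sc} yields $e_j\ge e_k$.
\end{proof}

\textit{Proof of Theorem~\ref{t:sym}}: Suppose that $i$ and $k$ are in one class and that $\tilde x=x_i$ exceeds $x=x_k$ on an excursion. Either $\alpha=L$ or $x_i(\alpha)=x_k(\alpha)$, so $\Delta(\alpha)=0$. By Lemma~\ref{l:exc}, all states of the excursion have $e_j\ge0$. By \eqref{id} and \eqref{pos}, $\Delta<0$ on $(\alpha,\beta)$. So by \eqref{opt}, $k$ does not quote in $(\alpha,\beta)$. Then $x_k$, which is continuous at $\beta$, cannot catch up with $x_i$. Hence $x_i=x_k$, and this function determines the strategy.\qed

\subsection{Proof of Section~\ref{sec:unique}}
Compare two NEs with $\tilde L\le L$. By Theorem~\ref{t:sym} we may index everything by the class $a\in\{1,2\}$. Let $\bar a$ be the other class, $l_a$ the size of class $a$, and $D_a=\tilde x_a-x_a$. Let $\eta>0$ be no larger than any nonzero $|e_j|$ of either class. Lemma~\ref{l:exc} shows that on a positive excursion of class $a$,
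\begin{equation}\label{gap}
\Delta_a(\alpha)>0\ \Rightarrow\ \Delta_a(\beta)\ge\eta,\qquad \Delta_a(\beta)<0\ \Rightarrow\ \Delta_a(\alpha)\le-\eta .
\end{equation}
By \eqref{id} and \eqref{pos}, we also have the following facts for $t>\tilde L$.
\begin{itemize}
\item[(a)] If $\Delta_a>0$ and $D_a\le0$, then $D_{\bar a}>0$.
\item[(b)] If $D_a\ge0$ and $D_{\bar a}>0$, then $\Delta_a>0$. If $l_a\ge2$, the same holds when $D_a>0$ and $D_{\bar a}\ge0$.
\end{itemize}
Say that an excursion $I$ \emph{crosses} an excursion $J$ of the other class if $\alpha_I<\alpha_J<\beta_I<\beta_J$.

\textit{Step 1: No positive excursion crosses another.} Suppose that $I$ crosses $J$, and let $J$ belong to class $a$. At $\alpha_J$ we have $D_a=0$ and $D_{\bar a}>0$. By (b) and \eqref{gap}, $\Delta_a(\beta_J)\ge\eta$. By (a), $\beta_J$ lies in a positive excursion $K$ of class $\bar a$. This excursion begins at or after $\beta_I$, so $J$ crosses $K$.

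Repeating the argument gives an infinite chain of excursions of alternating classes, whose endpoints increase to a limit $t^*$. Each $D_a$ vanishes at points increasing to $t^*$, so $D_a(t^*-)=0$ and $\Delta_a(t^*)=0$ for both classes. By continuity, this contradicts the bound $\Delta\geq\eta$ at the right endpoints.

\textit{Step 2: $\tilde L=L$.} Otherwise some positive excursions start at $\tilde L$. Let $I$, of class $a$, be one of them that ends last. Its best state has $\tilde u_j=\bar r\pi_j(\tilde L)<\bar r\pi_j(L)\le u_j$. Hence $\Delta_a(\beta_I)>0$ by Lemma~\ref{l:exc}. By (a), $\beta_I$ lies in a positive excursion of class $\bar a$. That excursion ends later than $I$, so it starts after $\tilde L$. Thus $I$ crosses it, contrary to Step 1.

The two NEs now play symmetric roles, and $\Delta_a(L)=0$. Everything above also applies to \emph{negative} excursions, on which $D_a<0$, with signs reversed.

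\textit{Step 3: No two excursions cross.} Only the case of opposite signs remains. Say that a positive excursion $I$ of class $a$ crosses a negative excursion $J$. At $\beta_I$ we have $D_a=0$ and $D_{\bar a}<0$, so $\Delta_a(\beta_I)<0$. By \eqref{gap}, $\Delta_a(\alpha_I)\le-\eta$. Therefore $\alpha_I>L$, and $\alpha_I$ lies in a negative excursion of class $\bar a$. That excursion ends no later than $\alpha_J$, so it crosses $I$.

We obtain an infinite chain whose endpoints decrease to a limit $t^*$. As before, $D_a(t^*+)=0$ and $\Delta_a(t^*)=0$ for both classes. This contradicts $|\Delta|\ge\eta$ at the left endpoints.

\textit{Step 4: Profits agree.} Identify an excursion with its interior. By Step 3, each excursion lies in one that is maximal under inclusion. Let $J=(\alpha,\beta)$ be maximal, say positive and of class $a$. Both $D_1$ and $D_2$ vanish at every endpoint of $J$ other than $L$. So $\Delta_1=\Delta_2=0$ at both endpoints, and all states of $J$ have $e_j=0$. Also $\alpha<v$, because $D_a$ is affine on $[v,v+1]$ and vanishes at $v+1$.

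We claim that $D_{\bar a}<0$ throughout $J$. Suppose instead that $D_{\bar a}(t_1)\ge0$ for some $t_1\in J$. A negative excursion of $\bar a$ inside $(\alpha,t_1)$ has $\Delta_{\bar a}>0$ at its right endpoint, by (b). By \eqref{gap} with signs reversed, it has $\Delta_{\bar a}\ge\eta$ at its left endpoint. No such excursion can therefore start at or near $\alpha$. Hence, on some interval $(\alpha,\alpha+\epsilon)\subset J$,
\begin{equation}\label{near}
D_{\bar a}\ge0\qquad\text{and}\qquad\Delta_{\bar a}>0 .
\end{equation}

If $l_a\ge2$ and $\tilde x_a$ has no atom at $\alpha$, then $\tilde x_a$ increases somewhere in this interval. There $\Delta_a>0$ by (b), which contradicts \eqref{opt} and $e_j=0$.

In the remaining cases we show that $D_{\bar a}(\alpha)=0$ and that class $\bar a$ quotes arbitrarily close to the right of $\alpha$ in both NEs. We use Theorem~\ref{t:structure}, noting that at least two primaries have no atom at $L$.
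\begin{itemize}
\item If $l_a=1$, class $\bar a$ has no atom at $L$, and part 3) applies.
\item If $\tilde x_a$ has an atom at $\alpha$, then $\alpha=L$ and $l_a<m$. So $\tilde x_{\bar a}(L)=0$, and $x_{\bar a}(L)=0$ by \eqref{near}. By part 2), both functions are positive to the right of $L$.
\end{itemize}
In either case, the state of $\bar a$ at the quantiles just above $x_{\bar a}(\alpha)$ has $\alpha$ in both of its supports. So it has $e_j=\Delta_{\bar a}(\alpha)=0$. But $\tilde\psi_j$ charges $(\alpha,\alpha+\epsilon)$, contrary to \eqref{opt} and \eqref{near}. The claim follows.

Thus $J$ is also a maximal excursion of class $\bar a$, and its states in that class have $e_j=0$ too. So every excursion is maximal and is shared by the two classes, and every state of an excursion has $e_j=0$. Any other state quotes, in both NEs, only outside the excursions. There $\Delta=0$, so \eqref{opt} again gives $e_j=0$. This proves part 1).

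\textit{Step 5: Strategies agree.} Suppose that there is an excursion $J=(\alpha,\beta)$, labeled so that $D_1>0>D_2$ on it. At $x(\beta)$, let $A_{ab}$ denote $A_{ik}$ for distinct members $i,k$ of classes $a,b$. Put $A_{aa}=0$ if $l_a=1$. We first show that
\begin{equation}\label{det}
(l_1-1)(l_2-1)A_{11}A_{22}<l_1l_2A_{12}^2 .
\end{equation}
This is clear if one class has a single member. Otherwise omit two members of each class, let $N$ be the sum of the remaining Bernoulli variables, and put $b_k=\Pr(M=N+k+1)$. Expansion gives
\[A_{12}^2-A_{11}A_{22}=(x_1-x_2)^2(b_1^2-b_0b_2).\]
The right side is nonnegative for log-concave demand, since convolution preserves log-concavity \cite{hoggar}. This proves \eqref{det}.

By \eqref{det}, there is $\kappa>0$ with $(l_1-1)A_{11}<\kappa l_2A_{12}$ and $\kappa(l_2-1)A_{22}<l_1A_{12}$. As $t\uparrow\beta$,
\begin{align*}
r_1-\tilde r_1&=(l_1-1)A_{11}D_1-l_2A_{12}|D_2|+o(|D|),\\
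r_2-\tilde r_2&=l_1A_{12}D_1-(l_2-1)A_{22}|D_2|+o(|D|).
\end{align*}
Take $t$ near $\beta$, and recall that all $e_j$ vanish. If $\kappa D_1\le|D_2|$, then $\Delta_1<0$. By \eqref{opt}, $x_1$ is constant near $t$, so $D_1$ is nondecreasing near $t$. If $\kappa D_1\ge|D_2|$, then $\Delta_2>0$. So $\tilde x_2$ is constant near $t$, and $|D_2|$ is nondecreasing near $t$.

Hence $\min(\kappa D_1,|D_2|)$ is positive and nondecreasing just before $\beta$. It cannot tend to zero, a contradiction. So $x=\tilde x$, which proves part 2).\qed

\subsection{Proof of Section~\ref{sec:exist}}
We use the following theorem \cite{sz}. Consider a game with finitely many players and compact metric action sets. Suppose its payoff correspondence is bounded and upper hemicontinuous, with nonempty, convex, compact values. Then some Borel selection from the correspondence has a mixed NE.

Make each pair $(i,j)$ a player, with action set $\{t\le v:\pi_{ij}(t)\ge0\}$. At each action profile, allow the expected profits that arise from any tie-breaking lotteries, which may depend on the states and on $\min(M,l)$. The hypotheses hold, so we obtain a selection and a mixed NE.

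Call the profit of a player that wins all ties its \emph{favored} profit. A player can approach its favored expected profit at any penalty by quoting slightly less, at a point that is not an atom of a rival. Hence each player almost surely has a positive margin and receives its favored profit. Thus, almost surely, no tie requires rationing. The profile therefore yields the same profits under uniform tie-breaking. A deviation yields at most its favored profit, so the profile is an NE.\qed

\subsection{Proof of Section~\ref{sec:three}}
The classes are a pair $P$, a pair $Q$, and a single primary $B$.

\textit{Step 1: The demand.} For small $\delta\ge0$, let $R$ be the symmetric polynomial in four variables, affine in each, that equals $G_k+\delta(-10)^k$ at the $0/1$ vectors with $k$ ones. Here
\[(G_0,\dots,G_4)=(16.1,\ 14,\ 13,\ 12,\ 0)+\tfrac1{11}(1,1,1,1,1).\]
Fix a small $\epsilon>0$. Let $\Pr(M>k)$, for $0\le k\le4$, be proportional to the value of $R$ at a vector with $k$ entries $1+\epsilon$ and $4-k$ entries $-\epsilon$, with $1\le M\le5$. For small $\epsilon$ and $\delta$ these values are positive and strictly decreasing, so all of $\gamma_1,\dots,\gamma_5$ are positive.

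We represent a probability $x_i$ by its \emph{level} $(1+2\epsilon)x_i-\epsilon$. Up to a constant factor, which we drop, a primary's sale probability is $R$ evaluated at the levels of its rivals. Let $x,y,z$ be the levels of $P,Q,B$. Then
\[r_P=R(x,y,y,z),\qquad r_Q=R(x,x,y,z),\qquad r_B=R(x,x,y,y).\]
Put $A_P=-\partial_zr_P$ and $A_Q=-\partial_zr_Q$. By symmetry, $\nabla r_B=-2(A_P,A_Q)$.

The part of $R$ that involves $\delta$ is $\delta\prod_i(1-11\xi_i)$, where $\xi_i$ are its variables. So at $z=1/11$, for every $\delta$,
\begin{equation}\label{rpq}
r_P=16-2x-4y+2xy+y^2-2xy^2,\qquad r_Q=16-2y-4x+2xy+x^2-2x^2y .
\end{equation}
At the point $\mathbf p=(x,y)=(1,0)$ we have
\begin{equation}\label{val}
r_P=14,\quad r_Q=13,\quad \nabla r_P=\nabla r_Q=(-2,-2),\quad A_P=1-110\delta,\quad A_Q=1+1100\delta .
\end{equation}
When $\delta=0$, we also have $r_B(\mathbf p)=144/11$, and the Hessians at $\mathbf p$ are
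\begin{equation}\label{hess}
\nabla^2r_P=\begin{pmatrix}0&2\\2&-2\end{pmatrix},\quad
\nabla^2r_Q=\begin{pmatrix}2&-2\\-2&0\end{pmatrix},\quad
\nabla^2r_B=\begin{pmatrix}2.2&0\\0&-22\end{pmatrix}.
\end{equation}

\textit{Step 2: A reference path.} Keep $z=1/11$, and take effective costs $c_P=-14$ and $c_Q=-13$. We seek an increasing path $(x(t),y(t))$ along which
\begin{equation}\label{ref}
(t-c_P)r_P=196,\qquad (t-c_Q)r_Q=169 .
\end{equation}
Such a path lies in the zero set of $\Xi=169/r_Q-196/r_P+1$. By \eqref{val} and \eqref{hess},
\[\Xi(\mathbf p)=0,\qquad\nabla\Xi(\mathbf p)=0,\qquad \nabla^2\Xi(\mathbf p)=\frac1{91}\begin{pmatrix}-178&368\\368&-178\end{pmatrix}.\]
So $\mathbf p$ is a nondegenerate saddle. By the Morse lemma, the zero set contains a smooth curve through $\mathbf p$ with tangent $(1,s)$, where $s\in(1/4,1/3)$ solves $89s^2-368s+89=0$. Parametrize this curve by $t=196/r_P-14$. It then satisfies \eqref{ref} and passes through $\mathbf p$ at $t=0$, where
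\[x'+y'=\tfrac12,\qquad y'=sx',\qquad x'>\tfrac38 .\]
For all $t<0$ close to $0$, and all small $\delta$, the path has the following properties.
\begin{itemize}
\item[(P1)] $x'>0$ and $y'>0$.
\item[(P2)] $\partial_y\Xi<0$. Indeed, its derivative along the path at $t=0$ is $x'(368-178s)/91>0$.
\item[(P3)] The Jacobian of $(r_P,r_Q)$ in $(x,y)$ is nonsingular. Indeed, $\nabla\Xi$ is nonzero and orthogonal to the path, whereas $\nabla r_P$ is not orthogonal to it.
\item[(P4)] $1/r_B$ has a positive second derivative in $t$.
\end{itemize}
To verify (P4), take $t=\delta=0$. Then $r_B'=-1$, $r_Q''=2/13$ and $\nabla r_B=\nabla r_Q$. So \eqref{hess} gives
\[r_B^2\,(1/r_B)''=\frac{2}{r_B}-r_B''=\frac{11}{72}-\frac2{13}+x'^2\Big(22s^2-4s-\frac15\Big)>-\frac1{936}+\frac9{64}\cdot\frac7{40}>0 .\]

\textit{Step 3: Moving the starting time.} Fix $t_0<0$ close to $0$. Let $(x^0,y^0)$ be the point of the path at $t_0$, and let $r_P^0,r_Q^0$ be the values there. We have $-\epsilon<y^0<1/11<x^0$. A path that leaves $(x^0,y^0)$ at time $\tau$ and keeps both pairs indifferent satisfies
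\begin{equation}\label{main}
(t-c_k)\,r_k(x,y)=(\tau-c_k)\,r_k^0,\qquad k=P,Q .
\end{equation}
Eliminating $t$ gives $F(x,y,\tau)=0$, where
\[F=c_Q+(\tau-c_Q)r_Q^0/r_Q-c_P-(\tau-c_P)r_P^0/r_P .\]
Note that $F(\cdot,\cdot,t_0)=\Xi$. At $\mathbf p$,
\[\partial_\tau F=\frac{13}{13+t_0}-\frac{14}{14+t_0}>0 .\]
So near $\mathbf p$, \eqref{main} defines smooth functions $\tau=\Theta(x,y)$ and $t=T(x,y)$. They are the starting time and the arrival time of the path that reaches $(x,y)$.

Subscripts $y$ now denote partial derivatives. On the reference path $\Theta_y=-\Xi_y/\partial_\tau F$, which by (P2) is positive just before $\mathbf p$. At $\mathbf p$ we have $\Theta_y=0$ and
\[\Theta_{yy}=\frac{178}{91\,\partial_\tau F}\longrightarrow\infty\qquad\text{as }t_0\uparrow0 .\]
Since $T=c_Q+(\Theta-c_Q)r_Q^0/r_Q$, it follows that $T_y(\mathbf p)=2$ and $T_{yy}(\mathbf p)\to\infty$.

\textit{Step 4: The handover from $P$ to $B$.} Let $(x_1,y_1)$ be the point of the reference path at a time $t_1\in(t_0,0)$. The pair $P$ will stop quoting when its level reaches $x_1$. At that moment $B$ will start quoting, with effective cost $c_B$. If $Q$ then has level $y$, the profit of $B$ is
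\[U(y)=\big(T(x_1,y)-c_B\big)\,r_B(x_1,y).\]
Choose $c_B$ so that $U'(y_1)=0$. That is,
\begin{equation}\label{cb}
t_1-c_B=r_BT_y/(2A_Q)\qquad\text{at }(x_1,y_1).
\end{equation}
As $t_1$ and $\delta$ tend to $0$, we have $c_B\to-144/11$. In this limit, $U''(y_1)$ tends to $r_BT_{yy}(\mathbf p)$ plus terms that stay bounded as $t_0\uparrow0$. We fix $t_0$ so that the limit is positive and (P1)--(P4) hold on $[t_0,0)$.

Next fix $\delta>0$ small enough to preserve these properties and to give, at $\mathbf p$,
\begin{equation}\label{win}
\frac{14(13+t_0)}{13(14+t_0)}<\frac{A_P}{A_Q}<1 .
\end{equation}
This is possible by \eqref{val}, because the left side is less than $1$.

After the handover, $x=x_1$, and $(y,z)$ evolves so that $(t-c_Q)r_Q$ and $(t-c_B)r_B$ stay constant. The Jacobian of $(r_Q,r_B)$ in $(y,z)$ is triangular and nonsingular. We compute derivatives at $t_1+$ on the reference path. By \eqref{cb}, $y'=1/T_y>0$. Put $\omega=\Theta_y/T_y>0$. Differentiating the identity $(T-c_k)r_k=(\Theta-c_k)r_k^0$ in $y$ gives
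\[\frac{d}{dt}\big[(t-c_k)r_k\big]=r_k^0\,\omega-(t_1-c_k)A_kz',\qquad k=P,Q .\]
The left side vanishes for $k=Q$, so $z'>0$. The derivative for $k=P$ is then negative exactly when
\[\frac{A_P}{A_Q}>\frac{r_P^0\,(t_1-c_Q)}{r_Q^0\,(t_1-c_P)} .\]
As $t_1\uparrow0$, this becomes the first inequality in \eqref{win}.

Also as $t_1\uparrow0$, the rate $-r_B'$ at $t_1-$ tends to $2A_Px'+2A_Qy'$, where $x',y'$ are the positive velocities of Step 2 and $x'+y'=1/2$. The rate at $t_1+$ tends to $2A_Q/T_y=A_Q$. The latter is larger, by the second inequality in \eqref{win}.

We can therefore fix $t_1$ close to $0$, and a level $y_2$ slightly above $y_1$, so that the following hold.
\begin{itemize}
\item[(H1)] $U'(y_1)=0$, $U''(y_1)>0$ and $\Theta_y(x_1,y_1)>0$.
\item[(H2)] From the handover until $y$ reaches $y_2$, we have $y'>0$ and $z'>0$, and $(t-c_P)r_P$ has a negative derivative.
\item[(H3)] The derivative of $1/r_B$ jumps upward at the handover.
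\end{itemize}

\textit{Step 5: The market.} Take four states with effective costs $c_0,c_P,c_B,c_Q$, where $c_0$ is a large negative number. They arise from additive penalties with $h_j$ equal to $c$ minus the effective cost. Each class has the best state, with cost $c_0$, and one other state. The table lists the levels that represent its probability of the best state and its total probability of being available.
\[
\begin{array}{c|ccc}
&\text{best state}&\text{available}&\text{other cost}\\\hline
P&x^0&x_1&c_P\\
Q&y^0&y_2&c_Q\\
B&1/11&z_2&c_B
\end{array}
\]
Here $z_2<1$ is any level above the value that $z$ has reached when $y=y_2$ on the reference path.

For each $\hat y$ in a small closed interval $Y$ around $y_1$, put $\tau=\Theta(x_1,\hat y)$. Define a candidate profile by the following stages.
\begin{enumerate}
\item \emph{Up to $\tau$.} All primaries quote in the best state, and their common level rises from $-\epsilon$. The pair $Q$ stops at $y^0$, and $B$ stops at $1/11$. The pair $P$ continues and reaches $x^0$ at time $\tau$. The common level is timed so that $(t-c_0)r$ is constant, where $r$ is the sale probability of those still quoting. This is possible because $r$ has a negative derivative in that level.
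\item \emph{From $\tau$ to $T(x_1,\hat y)$.} The pairs quote in their other states according to \eqref{main}, and reach $(x_1,\hat y)$.
\item \emph{After the handover.} $Q$ and $B$ quote as in Step 4 until $y=y_2$. This happens at time
\[V(\hat y)=c_B+U(\hat y)/r_B(x_1,y_2).\]
Primary $B$ puts its remaining probability on an atom at $V(\hat y)$.
\end{enumerate}
The Jacobians in stages 2 and 3 are nonsingular along the reference path. So for small $Y$ these stages exist, depend smoothly on $\hat y$, and retain (P1), (P4), (H2) and (H3).

\textit{Step 6: The candidate is an NE when $v=V(\hat y)$.} By construction, the profit of each state is constant on its support. Quoting below the lowest point of stage 1 lowers the margin without raising the sale probability. Quoting at $v$ earns at most the left limit of the profit. It remains to compare the three stages.

\emph{Best state.} In stage 1, \eqref{id} shows that a primary that has stopped has a lower sale probability than those still quoting. So it does not gain by quoting later in that stage. In stages 2 and 3, all sale probabilities decrease at rates that are bounded away from zero and do not depend on $c_0$. Hence $(t-c_0)r_k$ decreases there if $|c_0|$ is large.

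\emph{Other states, stage 1.} On the bounded interval where their margins are positive, the common level moves at speed $O(1/|c_0|)$. So their profits increase up to $\tau$ if $|c_0|$ is large.

\emph{Other states, stages 2 and 3.} The pair $Q$ is indifferent throughout. The pair $P$ is indifferent in stage 2 and earns less in stage 3, by (H2). For $B$, the function $1/r_B$ coincides with the line $(t-c_B)/U(\hat y)$ in stage 3. By (P4) and (H3), it lies above that line in stage 2. So $B$ earns at most $U(\hat y)$ there. Its atom at $v$ ties with nobody and earns exactly $U(\hat y)$.

Thus the candidate is an NE for all sufficiently negative $c_0$, uniformly over $Y$.

\textit{Step 7: Two NEs.} By (H1), $V$ has a strict local minimum at $y_1$. Choose $y_-<y_1<y_+$ in $Y$, and choose $v$ with
\begin{equation}\label{ivt}
V(y_1)<v<\min\{V(y_-),V(y_+)\}.
\end{equation}
Then $V(\hat y)=v$ has a solution on each side of $y_1$, and each solution gives an NE.

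By (H1), $\tau$ is strictly larger at the larger solution. The states with costs $c_0$, $c_P$ and $c_Q$ earn $\tau$ minus their cost, multiplied by a positive constant that is the same in both NEs. The other state of $B$ earns $(v-c_B)r_B(x_1,y_2)$ in both. So every primary earns strictly more, averaged over its states, in the NE with the larger $\tau$.

Finally, the candidates depend continuously on the parameters listed in the theorem. Apart from identities that hold for all parameter values, Steps 5--7 use only nonsingular Jacobians and strict inequalities on compact sets, including $\Theta_y>0$ and \eqref{ivt}. These persist under small perturbations.\qed

\end{document}
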